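\documentclass[final,5p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}
\biboptions{round,semicolon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{Positive Minors of the Solution to the Lyapunov Equation for
Hurwitz Companion Matrices: A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
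The solution $X$ of $XA+A^{\T}X=-Q$ is known to have nonnegative
entries when $A$ is a real Hurwitz companion matrix and $Q\succeq0$ is
real. We extend this theorem from entries to minors. In every
dimension, we determine exactly which minors of $X$ are nonnegative for
all such $A$ and $Q$. They form three explicit families, and they are
strictly positive when $Q\succ0$. Every other minor takes both signs as
$A$ and $Q$ vary. In particular, a minor with odd row indices
$i_1<\cdots<i_r$ and even column indices $j_1<\cdots<j_r$ is always
nonnegative if and only if $\max(i_t,j_t)<\min(i_{t+1},j_{t+1})$ for
all $t<r$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Let $A$ be a real Hurwitz matrix in companion form, and let $Q\succeq0$
be real. The solution of the Lyapunov equation
\begin{equation}
  XA+A^{\T}X=-Q
  \label{eq:lyapunov}
\end{equation}
has two kinds of minors that are known to be nonnegative. These are the
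principal minors, because $X\succeq0$, and the individual entries,
because of the companion structure. This paper finds all minors that
are nonnegative regardless of $A$ and $Q$.

Solution methods for \eqref{eq:lyapunov} that exploit the companion
form go back several decades; see \citet{HeinigJungnickel1986} and
\citet{BetserCohenZeheb1995}. Results on signs are recent. Entrywise
nonnegativity was conjectured by Fortuna. It was proved for real
spectra by \citet{Ferrante2026} and in general by
\citet{WangColaneriChen2026}, in both cases with strict positivity for
$Q\succ0$. Ferrante also considered minors of higher order. He showed
by a $3\times3$ example that they can be negative. He proved that all
of them are nonnegative if the eigenvalues of $A$ are real and simple
and $Q=qq^{\T}$, where $q$ lies in the cone generated by the positive
eigenvectors of $A^{\T}$. These results leave open how much of total
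nonnegativity holds without such restrictions.

Our first aim is to prove positivity for a large class of nonprincipal
minors, with no assumption on the spectrum beyond stability. The
essential case has rows of one parity and columns of the other, with
each pair $i_t,j_t$ lying strictly before the next pair. Both
conditions have classical precedents. The ordering condition selects
the nonzero minors of the single-pair matrices of
\citet{GantmacherKrein2002}. Parity underlies the total nonnegativity
of the Hurwitz matrix \citep{Asner1970,Kemperman1982}. In our proof, a
null vector of the submatrix produces a signed measure on a half-line
with prescribed vanishing moments. We then show that no such measure
exists, by removing its support points one at a time. This reduction is
the main new ingredient.

Our second aim is to show that the resulting list is complete. We test
the remaining minors on moment matrices of low rank, where they become
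products of Schur polynomials. This part uses an irreducibility theorem
of \citet{DvornicichZannier2009} and \citet{Rajan2014}. The theorem of
\citet{WangColaneriChen2026} is the order-one case of the
classification, and it is not used in the proof.

The classification is stated in Section~\ref{sec:problem}. Two lemmas
on signed measures are proved in Section~\ref{sec:weights}, and the
positivity statements are deduced from them in
Section~\ref{sec:positive}. The converse occupies
Section~\ref{sec:converse}.

\paragraph{Notation}
We write $[p{:}q]:=\{p,\ldots,q\}$ and call such a set an interval. The
submatrix of $X$ with rows $I$ and columns $J$, both in increasing
order, is $X[I,J]$. The symbols $\succeq$ and $\succ$ denote the
Loewner order, $e_1,\ldots,e_n$ is the standard basis, and $\ii$ is the
imaginary unit. A vector $f$ of length $n$ is identified with the
polynomial $\sum_kf_kz^{k-1}$. The set of \emph{holes} of a finite set
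$K$ of integers is
\[
  H(K):=[\min K{:}\max K]\setminus K.
\]

\section{Problem and main result}
\label{sec:problem}

Throughout, $a(z)=z^n+\sigma_1z^{n-1}+\cdots+\sigma_n$ is a real
polynomial with all zeros in the open left half-plane,
\begin{equation}
  A=
  \begin{bmatrix}
    0&1&&0\\
     &\ddots&\ddots&\\
    0&&0&1\\
    -\sigma_n&-\sigma_{n-1}&\cdots&-\sigma_1
  \end{bmatrix},
  \label{eq:companion}
\end{equation}
$Q$ is real symmetric, and $X$ solves \eqref{eq:lyapunov}. Let
$1\leq r<n$, and let $I=\{i_1<\cdots<i_r\}$ and $J=\{j_1<\cdots<j_r\}$
be subsets of $[1{:}n]$. With $h=n-r$, denote their complements by
\[
  K=\{k_1<\cdots<k_h\},\qquad L=\{\ell_1<\cdots<\ell_h\}.
\]
We call $(I,J)$ \emph{separated} if
\begin{equation}
  \max(i_t,j_t)<\min(i_{t+1},j_{t+1}),\qquad 1\leq t<r.
  \label{eq:separated}
\end{equation}
Equivalently, the inequality
\begin{equation}
  |J\cap[1{:}x+1]|\leq|I\cap[1{:}x]|+1
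  \label{eq:counting}
\end{equation}
and its counterpart with $I$ and $J$ interchanged hold for $0\leq x<n$.
In terms of the complements, this says that
\begin{equation}
  |k_t-\ell_t|\leq1,\qquad 1\leq t\leq h.
  \label{eq:close}
\end{equation}

\begin{theorem}
  \label{thm:main}
  For given $n$, $I$ and $J$, the following are equivalent.
  \begin{enumerate}
  \item[(i)] $\det X[I,J]\geq0$ for every Hurwitz matrix
    \eqref{eq:companion} and every $Q\succeq0$.
  \item[(ii)] $\det X[I,J]>0$ for every Hurwitz matrix
    \eqref{eq:companion} and every $Q\succ0$.
  \item[(iii)] At least one of the following holds:
    \begin{enumerate}
    \item[(a)] $L=K+\delta$ for some $\delta\in\{-1,0,1\}$;
    \item[(b)] $K$ and $L$ lie in a common interval with $h+1$
      elements;
    \item[(c)] $(I,J)$ is separated, and one of the sets $H(K)$, $H(L)$
      contains only odd integers and the other only even integers
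      (either may be empty).
    \end{enumerate}
  \end{enumerate}
  If \textup{(iii)} fails, then $\det X[I,J]$ takes both signs as $A$
  and $Q\succ0$ vary.
\end{theorem}

The principal minors are case (a) with $\delta=0$, and the entries are
case (b) with the interval $[1{:}n]$. Most of the work concerns case
(c). Since $H(K)\subseteq I$ and $H(L)\subseteq J$, and since each of
(a)--(c) implies \eqref{eq:close}, the theorem has the following
consequence.

\begin{corollary}
  \label{cor:parity}
  Let $I$ consist of odd indices and $J$ of even indices. Then
  $\det X[I,J]\geq0$ for all Hurwitz matrices \eqref{eq:companion} and
  all $Q\succeq0$ if and only if \eqref{eq:separated} holds. In
  particular, if $Q\succ0$, every principal minor of
  $[X_{2k-1,2\ell}]_{1\leq k,\ell\leq\lfloor n/2\rfloor}$ is positive.
\end{corollary}

\begin{example}
  Let $Q\succ0$. For $n=5$, all minors of $X[\{1,3,5\},\{2,4\}]$ are
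  positive. The minor $X_{12}X_{44}-X_{14}X_{42}$ has separated indices
  and is positive for $n=4$, by (b). For $n=5$ it takes both signs,
  because $K=\{2,3,5\}$ and $L=\{1,3,5\}$ satisfy none of (a)--(c).
\end{example}

\section{Signed weights: a support-reduction proof}
\label{sec:weights}

For a finite set $E$ of integers, let $V(E)$ be the real span of the
functions $u^\alpha$, $\alpha\in E$, on $(0,\infty)$. For a set
$Y\subset(0,\infty)$ with $|Y|\leq|E|$, put
\[
  V(E,Y):=\Bigl\{p(u)\Big/\prod_{y\in Y}(u-y):\
  p\in V(E),\ p|_Y=0\Bigr\}.
\]
By Descartes' rule of signs, this space has dimension $q=|E|-|Y|$, and
its nonzero elements have at most $q-1$ positive zeros, counted with
multiplicity. Given $N>q$ points $0<x_1<\cdots<x_N$, let $V(E,Y)^\perp$
consist of the $\nu\in\R^N$ with $\sum_j\nu_j\eta(x_j)=0$ for all
$\eta\in V(E,Y)$. We use the following standard properties of Chebyshev
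spaces \citep{KarlinStudden1966}. Evaluations at any $q$ points are
linearly independent on $V(E,Y)$. The space $V(E,Y)^\perp$ has
dimension $N-q$, any $N-q$ coordinates are linearly independent on it,
and its nonzero elements have at least $q$ sign changes.

A \emph{weight} is a nonempty list of nonzero reals $w_j$ attached to
points $0<x_1<\cdots<x_N$. Its \emph{runs} are its maximal blocks of
consecutive terms of equal sign. We set
\[
  \Psi_j:=w_1+\cdots+w_j,\qquad
  R(\xi):=\sum_{j=1}^N\frac{w_j}{\xi-x_j}.
\]
A weight is an \emph{$(E,D)$-product} if, for some $Y$ containing none
of the $x_j$,
\begin{equation}
  w_j=\nu_j\chi(x_j),\qquad
  \nu\in V(E,Y)^\perp,\quad \chi\in V(D,Y).
  \label{eq:product}
\end{equation}
Equivalently, some $p\in V(D)$ vanishes on $Y$, is nonzero at every
$x_j$, and satisfies
\begin{equation}
  \sum_jw_j\frac{\eta(x_j)}{p(x_j)}=0
  \quad\text{for all }\eta\in V(E)\text{ with }\eta|_Y=0.
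  \label{eq:product-ratio}
\end{equation}

If some but not all of the terms in \eqref{eq:product} vanish, the
remaining terms still form an $(E,D)$-product. Indeed, a point with
$\nu_j=0$ can be discarded. A point with $\chi(x_j)=0$ can be
transferred to $Y$ by the substitution
\begin{equation}
  \chi(u)\mapsto\frac{\chi(u)}{u-x_j},\qquad
  \nu_i\mapsto(x_i-x_j)\nu_i,
  \label{eq:transfer}
\end{equation}
which leaves the other terms unchanged.

The first lemma is proved by changing one exponent at a time, a device
familiar from the improvement theorem of \citet{Smith1978}.

\begin{lemma}
  \label{lem:partial}
  Let $E=\{\alpha_1<\cdots<\alpha_s\}$ and
  $D=\{\beta_1<\cdots<\beta_s\}$ satisfy $\alpha_t\leq\beta_t$ for all
  $t$. Then every $(E,D)$-product has $\Psi_j\leq0$ for some
  $1\leq j\leq N$.
\end{lemma}

\begin{proof}
Call a weight \emph{positive} if $\Psi_1,\ldots,\Psi_N>0$. If $E=D$,
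every product has $\Psi_N=0$, so we assume $E\neq D$.

\emph{Step 1: reduction to one exponent.}
Let \eqref{eq:product} be a positive product, and let $C$ be any set of
$s$ integers. Consider the subspace
\[
  \Lambda:=\bigl\{(\eta(x_j)/\chi(x_j))_{j=1}^N:\eta\in V(C,Y)\bigr\}.
\]
By Gordan's alternative, either $\Lambda^\perp$ contains a vector with
positive partial sums, or $\Lambda$ contains a nonzero $\lambda$ with
$\lambda_1\geq\cdots\geq\lambda_N\geq0$. In the first case, that vector
yields a positive $(C,D)$-product. In the second, summation by parts
shows that $(\lambda_jw_j)$ has positive partial sums, and it yields a
positive $(E,C)$-product. We can pass from $E$ to $D$ by raising one
exponent at a time, starting with the largest. Hence we may assume that
$\alpha_t<\beta_t$ for exactly one $t$.

\emph{Step 2: reduction to two points.}
For any product, put $q:=\dim V(D,Y)$ and $\cN:=V(E,Y)^\perp$, so that
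$\dim\cN=N-q\geq1$. Regard $\Psi_N$ as a bilinear form on
$\cN\times V(D,Y)$. The space $V(E\cup D,Y)$ has dimension $q+1\leq N$,
so its elements are determined by their values at the $x_j$. The right
kernel of $\Psi_N$ is therefore $V(E\cap D,Y)$, and $\Psi_N$ has rank
exactly one. A nonzero bilinear form takes positive values near each of
its zeros. Thus a product with $\Psi_1,\ldots,\Psi_{N-1}>0=\Psi_N$,
which we call \emph{almost positive}, can be perturbed to a positive
product on the same points.

Now choose a positive product with $N$ minimal. No positive or almost
positive product has fewer points. Let $k$ be the number of negative
runs. Since $\nu$ has at least $q$ sign changes and $\chi$ has at most
$q-1$, we have $k\geq1$. Since $w_1>0$, we have $N\geq2k$. For
$\nu'\in\cN$ and $\chi'\in V(D,Y)$, put $w'_j:=\nu'_j\chi'(x_j)$, and
let $B(\nu',\chi')\in\R^k$ list the partial sums of $w'$ at the ends of
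the negative runs of $w$. Then the following holds.
\begin{itemize}
\item[$(*)$] If $w'_jw_j\geq0$ for all $j$ and $B(\nu',\chi')$ has
  positive entries, then no $w'_j$ vanishes.
\end{itemize}
Indeed, the nonzero terms of such a $w'$ form a positive product.

The linear maps $B(\cdot,\chi)$ and $B(\nu,\cdot)$ are injective, since
otherwise we could move one factor along the kernel until a term first
vanishes, contrary to $(*)$. Hence $N-q\leq k$ and $q\leq k$. It
follows that $N=2k=2q$, both maps are bijective, $w$ alternates in
sign, and the last entry of $B$ is $\Psi_N$.

Suppose that $k\geq2$. Then $(*)$ remains valid when the last entry of
$B$ is zero and the others are positive, because the nonzero terms then
form an almost positive product. Choose $\nu'$ with
$B(\nu',\chi)=(1,\ldots,1,0)$. By $(*)$, no coordinate vanishes on the
segment from $\nu$ to $\nu'$. The rank-one form $\Psi_N$ vanishes at
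$(\nu',\chi)$ but not at $(\nu,\chi)$, so $\Psi_N(\nu',\cdot)=0$. Hence
$B(\nu',\cdot)$ has a nontrivial kernel. Moving $\chi$ along it
contradicts $(*)$. Therefore $k=q=1$ and $N=2$.

\emph{Step 3: two points.}
Now $|Y|=s-1$. Up to scaling, there is one $\eta\in V(E)$ and one
$p\in V(D)$ vanishing on $Y$. By Descartes' rule, each has $s$ nonzero
coefficients of alternating signs. Normalize the lowest coefficient of
each to be $1$. The ratio $\rho:=\eta/p$ extends to a positive
continuous function on $(0,\infty)$. It is injective, because a nonzero
element of $V(E\cup D,Y)$ has at most one positive zero.

If $t=1$, then $\rho(0+)=\infty$. If $t>1$, then $\rho(0+)=1$, and
$\eta-p$ has at most $s$ terms and vanishes on $Y$. It therefore has
exactly $s$ terms, of alternating signs. Its $(t-1)$st term has
exponent $\alpha_t$ and sign $(-1)^{t-1}$, so its lowest term is
negative, and $\rho<1$ near $0$. In both cases $\rho$ is strictly
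decreasing. Now \eqref{eq:product-ratio} gives the contradiction
\[
  0=\Psi_1\bigl(\rho(x_1)-\rho(x_2)\bigr)+\Psi_2\rho(x_2)>0.\qedhere
\]
\end{proof}

\begin{lemma}
  \label{lem:cauchy}
  Let $E=\{\alpha_1<\cdots<\alpha_{s+1}\}$ and
  $D=\{\beta_1<\cdots<\beta_s\}$ satisfy
  \begin{equation}
    \alpha_t\leq\beta_t\leq\alpha_{t+1}+1,\qquad 1\leq t\leq s.
    \label{eq:exponents}
  \end{equation}
  For every $(E,D)$-product \eqref{eq:product}, there is an index $j$
  such that $\nu_j\nu_{j+1}<0$ and $R\leq0$ throughout $(x_j,x_{j+1})$.
\end{lemma}

\begin{proof}
Call the gap $(x_j,x_{j+1})$ \emph{rising} if $w_j<0<w_{j+1}$,
\emph{falling} if $w_j>0>w_{j+1}$, and \emph{flat} otherwise. Exactly
one of the factors $\nu$, $\chi$ has opposite signs at the two ends of
a rising gap. We call the rising gap a \emph{$\nu$-gap} or a
\emph{$\chi$-gap} accordingly. It suffices to show that $R\leq0$ on
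some $\nu$-gap.

Suppose instead that every $\nu$-gap contains a point at which $R>0$,
and choose such a factored product with $N$ minimal. Let $k$ be the
number of $\nu$-gaps, and mark one point with $R>0$ in each. Put
$q:=\dim V(D,Y)$ and $\cN:=V(E,Y)^\perp$, so that $\dim\cN=N-q-1$.

The vector $\nu$ has at least $q+1$ sign changes, while $(\chi(x_j))$
has at most $q-1$. Flat gaps contribute equally to both counts. If
$k=0$, the difference of the counts would be at most the number of
falling gaps minus the number of rising gaps, which is at most one.
Hence $k\geq1$.

\emph{Step 1: dimension bounds.}
Call $x_j$ \emph{exposed} if it separates a $\chi$-gap from a flat gap.
It is of the first kind if both factors change sign across that flat
gap, and of the second kind if neither does. Let $p_1$ and $p_2$ count
the two kinds. We claim that
\begin{equation}
  N-q-1\leq k+p_1,\qquad q\leq k+p_2.
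  \label{eq:dimensions}
\end{equation}

If the first inequality fails, there is a nonzero $\dot\nu\in\cN$ that
vanishes at the exposed points of the first kind and whose addition to
$\nu$ does not alter $R$ at the marked points. As $\dim\cN\geq2$, any
two coordinates are independent on $\cN$. After a small perturbation of
$\nu$, the nonzero ratios $\dot\nu_j/\nu_j$ are therefore distinct.
Move $\nu$ along $\pm\dot\nu$ until a coordinate first vanishes.
Exactly one coordinate $\nu_j$ does so, and we discard $x_j$. If the
second inequality fails, move $\chi$ in the same way, keeping its
values at the exposed points of the second kind fixed. Then $\chi$
acquires a zero at exactly one $x_j$, which we remove by
\eqref{eq:transfer}.

After either move, $R$ is still positive at the marked points, and the
gaps not adjacent to $x_j$ keep their types. If $1<j<N$, there is also
a merged gap $(x_{j-1},x_{j+1})$. Suppose that it is rising. It then
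comes from a rising gap and a flat gap. If the former was a $\nu$-gap,
the merged gap contains a marked point. Otherwise $x_j$ was exposed.
In the first move it was of the second kind, so
$\nu_{j-1}\nu_{j+1}>0$. In the second move it was of the first kind, so
$\nu_{j-1}\nu_{j+1}<0$, and \eqref{eq:transfer} makes this product
positive. In both cases the merged gap is a $\chi$-gap. We have thus
produced a counterexample with $N-1$ points. This contradiction proves
\eqref{eq:dimensions}.

\emph{Step 2: the sign pattern.}
Let $k'$ be the number of $\chi$-gaps. Each run borders at most one
rising gap, so there are at least $2(k+k')$ runs. For the same reason,
a run contains at most one exposed point, and if it does, it has at
least two points. Every run therefore contains an unexposed point.
Together with \eqref{eq:dimensions}, this gives
\[
  2(k+k')\leq N-p_1-p_2\leq2k+1.
\]
Hence $k'=0$, $p_1=p_2=0$, and $N\leq2k+1$.

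The function $R$ has at most $N-1$ zeros. It has at least two in each
$\nu$-gap, since it tends to $-\infty$ at both ends, and at least one
in each flat gap. Consequently $N=2k+1$ and there are no flat gaps.
Thus $w$ alternates in sign, $N$ is odd, and $R$ is positive somewhere
in every rising gap.

Attach the numbers $-w_j/x_j$ to the points $1/x_j$. The result is a
$(-E,1-D)$-product, as one sees by replacing $p(u)$ with $-up(1/u)$ in
\eqref{eq:product-ratio}. The pair $(-E,1-D)$ again satisfies
\eqref{eq:exponents}, rising gaps correspond to rising gaps, and the
new function $R$ takes the value $\xi R(\xi)$ at $1/\xi$. All three
properties just obtained are preserved, while the signs of the end
terms are reversed. We may therefore assume that $w_1,w_N>0$.

\emph{Step 3: the contradiction.}
The weight is also an $(E\setminus\{\alpha_{s+1}\},D)$-product. By
Lemma~\ref{lem:partial}, the least of $\Psi_1,\ldots,\Psi_N$, say
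$\Psi_j$, is nonpositive. The index $j$ must be even, so
$(x_j,x_{j+1})$ is a rising gap. For $\xi$ in this gap, put
$\kappa_i:=1/(\xi-x_i)$ and $\kappa_0=\kappa_{N+1}=\Psi_0:=0$. Then
$\kappa_i<\kappa_{i+1}$ for all $i\neq j$, and summation by parts gives
\[
  R(\xi)=\sum_{i=0}^N(\Psi_i-\Psi_j)(\kappa_i-\kappa_{i+1})\leq0.
\]
This contradicts Step 2.
\end{proof}

\section{Proof of the positivity statements}
\label{sec:positive}

Let $\cX_n$ be the set of solutions of \eqref{eq:lyapunov} with $A$ a
Hurwitz matrix \eqref{eq:companion} and $Q\succ0$. For a real symmetric
$n\times n$ matrix $M$, define
\[
  \nabla M:=[M_{k+1,\ell}+M_{k,\ell+1}]_{k,\ell=1}^{n-1}.
\]
Let $\cM_n$ be the open convex cone of those $M$ with $M\succ0$ and
$\nabla M\succ0$. It is invariant under reversal of the indices. A
principal submatrix of $M\in\cM_n$ on an interval with $n'$ elements
belongs to $\cM_{n'}$. Put $\Sigma:=\operatorname{diag}(1,-1,1,\ldots)$.

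\begin{lemma}
  \label{lem:cone}
  The map $X\mapsto M:=\Sigma X^{-1}\Sigma$ is a bijection from $\cX_n$
  onto $\cM_n$, and
  \begin{equation}
    \det X[I,J]=\det X\cdot\det M[K,L].
    \label{eq:jacobi}
  \end{equation}
  Every minor is positive somewhere on $\cX_n$. A minor that is nowhere
  zero on $\cX_n$, or nowhere negative on $\cX_n$, is positive on all
  of $\cX_n$.
\end{lemma}

\begin{proof}
For $X\in\cX_n$, the matrix $P:=X^{-1}$ satisfies
$AP+PA^{\T}=-PQP\prec0$. The leading block of order $n-1$ on the left
is $\nabla P$. The condition $\nabla P\prec0$ is equivalent to
$\nabla M\succ0$. Conversely, let $P\succ0$ and $\nabla P\prec0$. As
$P$ is invertible, the last row of a companion matrix $A$ can be chosen
so that $AP+PA^{\T}=\operatorname{diag}(\nabla P,-1)$. Then $A$ is
Hurwitz by Lyapunov's theorem, and $P^{-1}\in\cX_n$. Formula
\eqref{eq:jacobi} is Jacobi's identity for complementary minors
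\citep{HornJohnson2013}.

The Hilbert matrix $[1/(k+\ell-1)]$ lies in $\cM_n$, and all its minors
are positive. Since $\cM_n$ is connected, a nowhere vanishing minor is
positive. Finally, suppose that $M[K,L]$ is singular for some
$M\in\cM_n$. Adding $\varepsilon vv^{\T}$ to $M$, with $v$ generic and
$\varepsilon\neq0$ small, raises the rank of this submatrix by one. We
may thus assume that it has corank one. Then
$\det(M+\varepsilon vv^{\T})[K,L]$ is a nonzero multiple of
$\varepsilon$, so the minor takes negative values.
\end{proof}

Since $X$ depends continuously on $Q$, Lemma~\ref{lem:cone} proves the
equivalence of (i) and (ii) in Theorem~\ref{thm:main}.

The next lemma recovers entrywise positivity by the zero-location
argument of \citet{Fejer1922}. A nonnegative factorization of $X$ can
also be extracted by iterating the dimension-reduction identity of
\citet{WangColaneriChen2026}.

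\begin{lemma}
  \label{lem:cholesky}
  Every $X\in\cX_n$ equals $UU^{\T}$, where $U$ is upper triangular
  with positive entries on and above the diagonal. In particular, all
  entries of $X$ are positive.
\end{lemma}

\begin{proof}
Give the polynomials of degree less than $n$ the inner product
$\langle f,g\rangle:=g^*Pf$, where $P=X^{-1}$. Since $\nabla P\prec0$,
we have $\re\langle zg,g\rangle<0$ for $g\neq0$ with $\deg g\leq n-2$.
Let the columns of $U$ be the orthonormal polynomials with positive
leading coefficients, so that $X=UU^{\T}$. If one of them factors as
$(z-\zeta)g$, orthogonality to $g$ gives
$\zeta\langle g,g\rangle=\langle zg,g\rangle$, whence $\re\zeta<0$.
Each column is thus a real Hurwitz polynomial, and its coefficients are
positive.
\end{proof}

\begin{lemma}
  \label{lem:border}
  Let $X$ solve \eqref{eq:lyapunov} with $Q\succ0$, and regard $a$ as a
  vector in $\R^{n+1}$. For every $\varepsilon>0$,
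  \begin{equation}
    \widehat X:=\begin{bmatrix}X&0\\0&0\end{bmatrix}
    +\varepsilon aa^{\T}\in\cX_{n+1},
    \label{eq:border}
  \end{equation}
  and $X^{-1}$ is the leading block of $\widehat X^{-1}$.
\end{lemma}

\begin{proof}
The inner product defined by $\widehat X^{-1}$ has Gram matrix
$\operatorname{diag}(P,1/\varepsilon)$ in the basis
$1,z,\ldots,z^{n-1},a$, where $P=X^{-1}$. For real $g\neq0$ of degree
less than $n$, we have $zg=A^{\T}g+g_na$. Hence
\[
  2\langle zg,g\rangle=g^{\T}(AP+PA^{\T})g<0.
\]
Thus $\nabla(\widehat X^{-1})\prec0$, and Lemma~\ref{lem:cone} applies.
\end{proof}

We now connect the Lyapunov equation with Section~\ref{sec:weights}. As
in \citet{WangColaneriChen2026}, the controllability Gramian of
$(A,e_n)$ serves as an auxiliary inner product.

\begin{proposition}
  \label{prop:parity}
  Let $(I,J)$ be separated, with one set consisting of even indices and
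  the other of odd indices. Then $\det X[I,J]>0$ on $\cX_n$.
\end{proposition}

\begin{proof}
By symmetry of $X$, we may take $I$ even and $J$ odd. Letting
$\varepsilon\to0$ in \eqref{eq:border} and using Lemma~\ref{lem:cone},
we see that the statement for $n+1$ implies the statement for $n$. So
let $n=2m+1$. By Lemma~\ref{lem:cone}, it suffices to show that
$X[I,J]$ is nonsingular. Suppose that a real vector $\phi\neq0$ is
supported on $J$ and that $c:=X\phi$ vanishes on $I$.

Let $G$ solve $AG+GA^{\T}=-e_ne_n^{\T}$. The resolvent of $A$ maps
$e_n$ to $(1,z,\ldots,z^{n-1})^{\T}/a(z)$, so Parseval's formula gives
\begin{equation}
  f^{\T}Gg=\frac1{2\pi}\int_{-\infty}^{\infty}
  \frac{f(\ii\omega)g(-\ii\omega)}{|a(\ii\omega)|^2}\,d\omega.
  \label{eq:parseval}
\end{equation}
Thus $G\succ0$, and even polynomials are $G$-orthogonal to odd ones.
Odd indices correspond to even powers, so $f:=G^{-1}\phi$ is an even
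polynomial. Write $f(\ii\omega)=F(\omega^2)$, where $F\neq0$ is real
and $\deg F\leq m$. Let $\mu$ be the image of the measure
$d\omega/(2\pi|a(\ii\omega)|^2)$ under $u=\omega^2$. It has a positive
density on $(0,\infty)$ and finite moments of orders $0,\ldots,2m$.
Define
\begin{align*}
  E&:=\{k\in[0{:}m]:2k+1\notin J\},\\
  D&:=\{k\in[1{:}m]:2k\notin I\},\\
  \chi(u)&:=\sum_{k=1}^m(-1)^{k-1}c_{2k}u^k\in V(D).
\end{align*}
By \eqref{eq:parseval},
\begin{equation}
  \int u^kF\,d\mu=(-1)^k\phi_{2k+1}=0,\qquad k\in E.
  \label{eq:moments}
\end{equation}

Let $\xi>0$ be a zero of $F$. Write $f=(z^2+\xi)g$ and put
$y:=Gg\neq0$. For a polynomial $p$ of degree at most $n-2$, we have
$zp=A^{\T}p$ and $e_n^{\T}p=0$, so $G(zp)=-AGp$. Hence $G(zg)=-Ay$ and
$\phi=A^2y+\xi y$. Equations \eqref{eq:parseval} and
\eqref{eq:lyapunov} now give
\begin{align}
  \int\frac{\chi(u)F(u)}{\xi-u}\,d\mu
  &=(zg)^{\T}Gc\notag\\
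  &=-(Ay)^{\T}X(A^2y+\xi y)\notag\\
  &=\tfrac12(Ay)^{\T}Q(Ay)+\tfrac{\xi}{2}y^{\T}Qy>0.
  \label{eq:dissipation}
\end{align}
We have $|E|=|D|+1\geq1$. By \eqref{eq:moments}, $F$ has a positive
zero, and so $\chi\neq0$ by \eqref{eq:dissipation}.

The integrands in \eqref{eq:moments} and \eqref{eq:dissipation} are
polynomials of degree at most $2m$. The zeros of $\chi F$ form a
$\mu$-null set. By Carath\'eodory's theorem, we may therefore replace
$\mu$ by finitely many masses $\mu_j>0$, at points $x_j>0$ where
$\chi F\neq0$, without changing these integrals. Put
$\nu_j:=\mu_jF(x_j)$. Then $w_j=\nu_j\chi(x_j)$ is an $(E,D)$-product
with $Y=\emptyset$. Every gap across which $\nu$ changes sign contains
a zero $\xi$ of $F$, and $R(\xi)>0$ by \eqref{eq:dissipation}.

This contradicts Lemma~\ref{lem:cauchy} once \eqref{eq:exponents} is
checked. For $0\leq k\leq m$,
\begin{align*}
  |E\cap[0{:}k]|&=k+1-|J\cap[1{:}2k+1]|,\\
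  |D\cap[0{:}k]|&=k-|I\cap[1{:}2k]|.
\end{align*}
Thus \eqref{eq:counting} gives $|D\cap[0{:}k]|\leq|E\cap[0{:}k]|$. Its
counterpart gives $|E\cap[0{:}k]|\leq|D\cap[0{:}k+1]|+1$ for $k<m$, and
this also holds for $k=m$. Taking $k=\beta_t$ in the first inequality
and $k=\alpha_{t+1}$ in the second yields \eqref{eq:exponents}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main},
\textup{(iii)}$\Rightarrow$\textup{(ii)}]
By \eqref{eq:jacobi}, we must show that $\det M[K,L]>0$ on $\cM_n$.

In case (a) with $\delta=0$, this follows from $M\succ0$. For
$\delta=1$, the symmetric part of $M[K,K+1]$ is
$\frac12(\nabla M)[K,K]\succ0$, so its determinant is positive. The
case $\delta=-1$ follows by transposition.

In case (b), restrict $M$ to the given interval. By \eqref{eq:jacobi},
the minor is a positive multiple of an entry of a matrix in
$\cX_{h+1}$. It is positive by Lemma~\ref{lem:cholesky}.

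In case (c), we may assume $K\neq L$. Restrict $M$ to the smallest
interval containing $K\cup L$, and rename that interval $[1{:}n]$.
Condition \eqref{eq:close} persists, and it gives
$H(K)=I\setminus\{1,n\}$ and $H(L)=J\setminus\{1,n\}$. Thus $(I,J)$
satisfies the hypothesis of Proposition~\ref{prop:parity}, except that
the indices $1$ and $n$ may have the wrong parity.

Suppose that $n$ has the wrong parity, say with $n\in I$. Let
$\widehat I$ be $I$ with $n$ replaced by $n+1$. Then $(\widehat I,J)$
is separated. For $\tau>0$, the companion matrix
$A_\tau:=A-\tau e_ne_n^{\T}X$ satisfies
\[
  XA_\tau+A_\tau^{\T}X=-Q-2\tau Xe_ne_n^{\T}X\prec0.
\]
It is therefore Hurwitz, with characteristic polynomial
$a_\tau=a+\tau Xe_n$. Form \eqref{eq:border} with $a_\tau$ and
$\varepsilon=1$. The last row of $\widehat X$ is $a_\tau^{\T}$.
Subtracting multiples of it from the other rows gives
\[
  \det\widehat X[\widehat I,J]=\tau\det X[I,J]+O(1),
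  \qquad\tau\to\infty.
\]
By Lemma~\ref{lem:cone}, positivity for $(\widehat I,J)$ in dimension
$n+1$ implies positivity for $(I,J)$ in dimension $n$. Reversal of the
indices allows the parity of the index $1$ to be corrected in the same
way. Proposition~\ref{prop:parity} then applies.
\end{proof}

\section{The remaining minors}
\label{sec:converse}

Call $(K,L)$ \emph{admissible} if $\det M[K,L]\geq0$ on $\cM_n$, and
hence on its closure. By Lemma~\ref{lem:border} and reversal, a matrix
in $\cM_n$ can be extended on either side to a matrix in $\cM_{n+1}$.
Admissibility is thus unaffected by the choice of $n$ or by a common
translation of $K$ and $L$. A \emph{window} of $(K,L)$ is a pair
$(\{k_p,\ldots,k_q\},\{\ell_p,\ldots,\ell_q\})$. Put
\[
  \gamma_t:=k_{t+1}-k_t-1,\qquad\gamma'_t:=\ell_{t+1}-\ell_t-1.
\]

We shall use the Schur polynomials
\[
  S_K:=\frac{\det[z_p^{k_t-1}]_{p,t=1}^h}{\det[z_p^{t-1}]_{p,t=1}^h},
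  \qquad
  s_K:=\frac{S_K}{(z_1\cdots z_h)^{k_1-1}}.
\]
They are real polynomials in the coefficients of
\[
  g(x):=\prod_{p=1}^h(x+z_p)=\sum_kg_kx^k.
\]
In this section coefficients are indexed by degree, and those out of
range are zero. If $r=2$ and $I=\{i<i'\}$, the dual Jacobi--Trudi
formula \citep{Macdonald1995} reads
\begin{equation}
  S_K=g_{i-1}g_{i'-2}-g_{i-2}g_{i'-1}.
  \label{eq:trudi}
\end{equation}

\begin{proposition}[\citealp{DvornicichZannier2009,Rajan2014}]
  \label{prop:irreducible}
  If $h\geq3$ and the integers $k_t-k_1$ have greatest common divisor
  one, then $s_K$ is constant or irreducible in
  $\mathbb{C}[z_1,\ldots,z_h]$.
\end{proposition}

\begin{lemma}
  \label{lem:tests}
  Let $(K,L)$ be admissible. Then:
  \begin{enumerate}
  \item[(1)] every window is admissible;
  \item[(2)] $s_Ks_L\geq0$ whenever $g$ is real and Hurwitz;
  \item[(3)] $\re(S_K\overline{S_L})\geq0$ whenever
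    $g(x)=(x+\ii\omega)b(x)$, with $\omega$ real and $b$ real and
    Hurwitz;
  \item[(4)] condition \eqref{eq:close} holds, and
    $\gamma_t\neq\gamma'_t$ implies $\{\gamma_t,\gamma'_t\}=\{0,1\}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
Let $v(z):=(1,z,\ldots,z^{n-1})^{\T}$. For $\re z\geq0$, the entrywise
real part of $v(z)v(z)^*$ lies in the closure of $\cM_n$. For
$M\in\cM_n$ and $x>0$, the function
$\det(M+\tau v(x)v(x)^{\T})[K,L]$ is affine in $\tau$ and nonnegative
for $\tau\geq0$. Its slope
\[
  \sum_{p,q}(-1)^{p+q}x^{k_p+\ell_q-2}
  \det M[K\setminus\{k_p\},L\setminus\{\ell_q\}]
\]
is therefore nonnegative. Letting $x\to\infty$ or $x\to0$ shows that
deleting the two last or the two first elements preserves
admissibility. This proves (1).

For (2), apply the Cauchy--Binet formula to
$M=\sum_{p\leq h}v(z_p)v(z_p)^*$. It gives
$\det M[K,L]=|\Delta|^2S_K\overline{S_L}$, where $\Delta$ is the
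Vandermonde determinant. For (3), let $z_h=\ii\omega$ and take
\[
  M=\sum_{p<h}v(z_p)v(z_p)^*+\varepsilon\re\bigl(v(z_h)v(z_h)^*\bigr).
\]
The minor is then
$\varepsilon|\Delta|^2\re(S_K\overline{S_L})+O(\varepsilon^2)$.
Coincident $z_p$ are covered by continuity.

For a window with one element, $M=\re(v(z)v(z)^*)$ with
$z=e^{\ii\theta}$ gives $\cos((k_t-\ell_t)\theta)\geq0$ for
$|\theta|\leq\pi/2$. This forces \eqref{eq:close}. For a window with
two elements, (2) with $z_{1,2}=e^{\pm\ii\theta}$ gives
\[
  \sin\bigl((\gamma_t+1)\theta\bigr)
  \sin\bigl((\gamma'_t+1)\theta\bigr)\geq0,
  \qquad0<\theta<\pi/2.
\]
If, say, $\gamma_t>\gamma'_t$ and $\gamma_t\geq2$, this fails for
$\theta$ slightly larger than $\pi/(\gamma_t+1)$.
\end{proof}

\begin{lemma}
  \label{lem:one-parity}
  If $(K,L)$ is admissible and $L$ is not a translate of $K$, then each
  of $H(K)$ and $H(L)$ lies in a single parity class.
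\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tests}(4) and symmetry, we may assume that
$(\gamma_t,\gamma'_t)=(1,0)$ for some $t$. This settles $h=2$, so let
$h\geq3$.

We first show that $s_K$ and $s_L$ are coprime. By
Proposition~\ref{prop:irreducible}, $s_L$ is constant or irreducible.
The greatest common divisor of the differences of $K$ is one or two. If
it is one, then $s_K$ is also constant or irreducible, and it is not
proportional to $s_L$. If it is two, then $s_K$ is divisible by
$\prod_{p<q}(z_p+z_q)$. Should a nonconstant $s_L$ divide $s_K$, so
would $s_L\prod_{p<q}(z_p+z_q)$, because the symmetric polynomial $s_L$
is not a multiple of any $z_p+z_q$. Comparing degrees in $z_1$ would
give $\sum_t(\gamma_t-\gamma'_t)\geq h-1$. By
Lemma~\ref{lem:tests}(4), every $\gamma'_t$ would vanish, making $s_L$
constant. This proves coprimality.

The monic real Hurwitz polynomials $g$ form a connected open subset of
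$\R^h$. The common zeros of $s_K$ and $s_L$ form an algebraic subset of
codimension at least two, whose complement is connected and dense. On
that complement, $s_K+s_L\neq0$ by Lemma~\ref{lem:tests}(2). Both
polynomials are positive when all $z_p>0$. Hence $s_K\geq0$ and
$s_L\geq0$ for every real Hurwitz $g$.

It remains to show that $s_K$ is negative at some real Hurwitz $g$ if
$K$ has holes of both parities; the same argument applies to $L$. As a
polynomial in $z_h$, $s_K$ has leading coefficient
$s_{K\setminus\{k_h\}}$ and constant term
$(z_1\cdots z_{h-1})^{\gamma_1}s_{K\setminus\{k_1\}}$. By adjoining
large or small positive variables, it thus suffices to find a negative
value for some block of consecutive elements of $K$.

If some $\gamma_t\geq2$, the block $\{k_t,k_{t+1}\}$ gives
$\sin((\gamma_t+1)\theta)/\sin\theta$, which is negative for some
$0<\theta<\pi/2$. Otherwise all holes are isolated. Two successive
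holes of opposite parity then determine a block that is a translate of
$[1{:}d+2]\setminus\{2,d+1\}$, with $d$ even. By \eqref{eq:trudi}, its
Schur polynomial is $g_1g_{d-1}-g_0g_d$. This equals $-1$ at
$g=(x^2+1)^{d/2}$, which is a limit of Hurwitz polynomials.
\end{proof}

\begin{lemma}
  \label{lem:same-parity}
  Let $(K,L)$ be admissible, with $L$ not a translate of $K$. If $H(K)$
  and $H(L)$ are nonempty and lie in the same parity class, then
  condition \textup{(b)} of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{proof}
Let the smallest interval containing $K\cup L$ have $h+\varrho$
elements, so that
\begin{equation}
  2\varrho=|H(K)|+|H(L)|+|k_1-\ell_1|+|k_h-\ell_h|.
  \label{eq:excess}
\end{equation}
Suppose that $\varrho\geq2$. The nonzero pairs $(\gamma_t,\gamma'_t)$
are of the types $(1,0)$, $(0,1)$ and $(1,1)$, and by hypothesis at
least two types occur. At a pair of type $(1,1)$, parity and
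\eqref{eq:close} force $k_t=\ell_t$ and $k_{t+1}=\ell_{t+1}$. Take the
window spanned by two successive nonzero pairs of different types. It
satisfies the hypotheses of the lemma, and it has $\varrho\leq2$ by
\eqref{eq:excess}. Enlarging a window by one element increases
$\varrho$ by at most one. Passing to a suitable window, we may
therefore assume that
\[
  I=\{i<i'\}\neq J=\{j<j'\}.
\]
Here neither $1$ nor $n$ belongs to $I\cap J$, each of $I$ and $J$
meets $[2{:}n-1]$, and all elements of $I\cup J$ in $[2{:}n-1]$ have
the same parity.

For $g(x)=(x+z)b(x)$ with $\deg b=n-3$, formula \eqref{eq:trudi}
becomes $S_K=c_0+c_1z+c_2z^2$, where
\begin{align*}
  c_0&=b_{i-2}b_{i'-3}-b_{i-3}b_{i'-2},\\
  c_1&=b_{i-1}b_{i'-3}-b_{i-3}b_{i'-1},\\
  c_2&=b_{i-1}b_{i'-2}-b_{i-2}b_{i'-1}.
\end{align*}
By homogeneity, $b$ need not be monic. Define $c'_0,c'_1,c'_2$ likewise
from $J$. Choose $b_k:=\lambda^{-2^k}$ for $0\leq k\leq n-3$, with
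$\lambda$ large. Then $b_k^2\geq4b_{k-1}b_{k+1}$, which implies that
$b$ has only real negative zeros \citep{Hutchinson1923}. Moreover,
$c_0=0<c_2$ if $i=1$, and $c_2=0<c_0$ if $i'=n$. In the remaining case,
$i'\geq i+2$, both numbers are positive, and
\[
  c_0/c_2\sim\lambda^{2^{i-2}+2^{i'-3}},\qquad\lambda\to\infty.
\]
The exponent determines $i$ and $i'$. Thus, in every case, $c_0/c_2$
and $c'_0/c'_2$ are distinct points of $[0,\infty]$ for large
$\lambda$.

Now multiply by $\tau>0$ those $b_k$ for which the parity of $k$ is
opposite to that of the holes. By the Hermite--Biehler theorem, $b$
remains Hurwitz. The nonzero numbers among $c_0,c_2$ acquire a common
power of $\tau$, while $c_1$ acquires one power more. The same holds
for $J$. Letting $\tau\to0$ in Lemma~\ref{lem:tests}(3), we obtain
\[
  (c_0-c_2\omega^2)(c'_0-c'_2\omega^2)\geq0,\qquad\omega\in\R.
\]
This fails when $\omega^2$ lies strictly between the two ratios. Hence
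$\varrho=1$, which is condition (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main},
\textup{(i)}$\Rightarrow$\textup{(iii)}]
By Lemma~\ref{lem:cone}, the pair $(K,L)$ is admissible, so
\eqref{eq:close} holds by Lemma~\ref{lem:tests}. If $L$ is a translate
of $K$, we obtain (a). Otherwise, by Lemma~\ref{lem:one-parity}, each
set of holes lies in one parity class. Then either (c) holds, or both
sets are nonempty and lie in the same class, in which case
Lemma~\ref{lem:same-parity} gives (b).

Finally, if (iii) fails, the minor is negative somewhere on $\cX_n$. It
is also positive somewhere on $\cX_n$, by Lemma~\ref{lem:cone}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have listed all minors of the Lyapunov solution that are nonnegative
for every real Hurwitz companion matrix and every real forcing matrix
$Q\succeq0$. Besides the entries and the principal minors, the list
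contains every separated minor whose rows and columns have opposite
parities. All minors on the list are strictly positive when $Q\succ0$,
and all others take both signs.

The classification is uniform in the state matrix. For a fixed $A$, or
for a restricted class such as real spectra, further minors may be
nonnegative for all $Q\succeq0$. We have not determined these.

\end{document}
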